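# Global Velocity Control of Slowly Turning Axisymmetric Aerial Vehicles with Reversible Thrust and Unknown Stall Characteristics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study thrust-propelled axisymmetric vehicles whose lift and drag curves are unknown and may exhibit stall. The algebraic identity that makes such a body equivalent to a sphere is replaced by a sign condition: the normal force opposes the crossflow. The angular velocity is a control input with an arbitrarily small bound. The thrust is bounded, but must be reversible and have enough authority. The air velocity is measured and the wind is constant. We construct a Lipschitz feedback with one integrator, tuned from coarse aerodynamic bounds only, under which the velocity converges from every initial state to every constant reference in a prescribed airspeed range. Hover, multiple equilibria and degenerate equilibria are included, and convergence is exponential for almost every reference. The proof combines a potential for the equilibrium orientations with a thrust policy that restores the damping destroyed by stall. We also obtain position tracking along almost every uniform motion, exact tracking of planned slow maneuvers with nonzero crossflow, and an almost global result for winged vehicles with axial zero-lift line and unrestricted roll rate.

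## 1 Introduction

A vehicle that flies both in hover and in cruise has to cross the stall region. Its aerodynamic coefficients are poorly known there, and the lift may decrease when the angle of attack increases. A feedback law for the whole flight envelope should therefore rely on the properties of aerodynamic forces that survive stall.

Thrust direction control [2] aligns the thrust with the resultant of the external forces, which is straightforward when this resultant does not depend on the attitude. Pucci, Hamel, Morin and Samson [1, 3] extended the method to axisymmetric lifting bodies whose coefficients satisfy

$$C_D(\alpha)+C_L(\alpha)\cot\alpha=\text{constant}.\tag{1}$$

A change of thrust variable turns such a body into a sphere. They prove local exponential stability, and convergence of those solutions along which a transformed force stays away from zero [1, Props. 4 and 5]. Robustness to departures from (1) is supported by simulations. The fixed-wing design of [7] uses a model of the same type.

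Stall violates (1). A given velocity may then have several equilibrium orientations, which appear and disappear in folds, and some hover-to-cruise transitions cannot be tracked exactly [4, 6]. In the planar case, existence of equilibria is studied in [4, 5], and [4] gives model-based laws whose large stability domains are established under spherical equivalence. The adaptive design of [8] assumes that the vehicle stays in a linear force range. The incremental design of [9] avoids its singularities by planning. The zero-thrust singularity is removed in [10], with practical tracking as the objective.

This leaves a basic question: *can a feedback law guarantee global convergence for the true vehicle, whatever its stall behavior, without a model of it?* We give a positive answer for axisymmetric vehicles with sufficient reversible thrust. Apart from smoothness and nonnegative drag, we only require the left-hand side of (1) to be **positive**. The controller evaluates no aerodynamic coefficient, computes no equilibrium orientation and has no singularity. It reaches every constant velocity in a prescribed airspeed range from every initial state, however small the admissible turn rate. To our knowledge, no such result was available beyond spherical equivalence, even with a known model.

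Two structural facts are used. First, the component of the external force normal to the thrust axis is a gradient on the sphere of thrust directions. Second, on a cone of constant angle of attack, the normal force is that of a sphere, and the thrust can keep the air velocity on this cone. Holding the angle of attack with the throttle is an old practice in approach power compensation [11], and a prescribed angle of attack is used for planning in [6]. Our thrust loop is a conditional integrator [12], and our energy function is of Lur'e type [13, Ch. 7]. The contributions are the global damping inequality of Proposition 2 and its combination with the potential.

Section 2 sets up the model. Section 3 establishes the two structural facts. Section 4 states the main theorem and three extensions. Proofs are collected in the appendix.

## 2 Notation and background

The unit vector $k\in S^2$ lies along the symmetry axis, and $\Pi x:=x-(x\cdot k)k$. The symbol $\nabla$ denotes the gradient on $S^2$ with respect to $k$, and $\mathrm{sat}_c$ denotes saturation to $[-c,c]$. Physical units are fixed throughout.

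### 2.1 Control model

We use the model of [1] with an additive perturbation:

$$\dot v=g+F_a/m-\tau k+\varepsilon(t),\qquad \dot k=\omega\times k.\tag{2}$$

Here $v$ is the velocity, $g$ the gravity vector, $m$ the mass and $F_a$ the aerodynamic force. The function $\varepsilon$ is measurable and locally bounded. The inputs are the angular velocity $\omega$ and the specific thrust $\tau=T/m\in\mathbb R$. The wind $v_w$ is constant, and $v_a:=v-v_w$. The controller measures $v$, $v_a$ and the attitude.

### 2.2 Aerodynamic forces

Split the air velocity into its axial part $u:=v_a\cdot k$ and its crossflow $w:=\Pi v_a$. The angle of attack $\alpha\in[0,\pi]$ is defined by $\cos\alpha=-u/|v_a|$. At constant Reynolds and Mach numbers, the axisymmetric model of [1, Sec. 3] reads

$$F_a/m=-N(u,w)+b(\alpha)|v_a|^2k,\qquad N(u,w):=a(\alpha)|v_a|\,w,\tag{3}$$

where, with $k_a>0$ the aerodynamic constant of the body,

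$$a:=\frac{k_a}{m}(C_D+C_L\cot\alpha),\qquad b:=\frac{k_a}{m}(C_D\cos\alpha-C_L\sin\alpha).$$

Thus $a\sin\alpha$ is proportional to the normal force coefficient $C_N=C_D\sin\alpha+C_L\cos\alpha$. Condition (1) says that $a$ is constant.

**Assumption 1.** The functions $a,b$ are $C^1$ on $[0,\pi]$, and $v_a\cdot F_a\le0$, that is, $C_D\ge0$. For some $a_0,L>0$ and $\alpha_0\in(0,\pi/2)$:

1. $a\ge a_0$ and $|a|,|a'|,|b|,|b'|\le L$ on $[0,\pi]$;
2. $a+a'\tan\alpha\ge a_0$ on $[0,\alpha_0]\cup[\pi-\alpha_0,\pi]$.

Every body with $a,b\in C^1$, $C_D\ge0$ and $a>0$ satisfies this assumption: take $a_0<\min a$, $L$ large and $\alpha_0$ small. Since $a+a'\tan\alpha=(k_a/m)C_N'/\cos\alpha$, the angle $\alpha_0$ is a lower estimate of the stall angle in forward and reverse flow. Between $\alpha_0$ and $\pi-\alpha_0$, the curve $C_N$ may have any number of peaks and drops. The three numbers $(a_0,\alpha_0,L)$ are the only aerodynamic data needed for velocity control. We set

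$$M:=\cot\alpha_0,\qquad K:=\sqrt{6L/a_0}>2,\qquad \mu:=a_0/27.$$

## 3 Symmetric bodies without spherical equivalence

Given a reference velocity $v_r$, let

$$\nu:=v_r-v_w,\qquad V:=|\nu|,\qquad \tilde v:=v-v_r.$$

We decompose $\nu$ along the *current* axis $k$:

$$u_r:=\nu\cdot k,\qquad w_r:=\Pi\nu,\qquad \cos\alpha_r:=-u_r/V,\qquad \tilde w:=w-w_r=\Pi\tilde v.$$

For constant $v_r$, the direction $k$ is an equilibrium direction exactly when $\Pi g=N(u_r,w_r)$. The corresponding thrust is

$$\tau_*(k,\nu):=g\cdot k+b(\alpha_r)V^2.$$

**Proposition 1.** *Under Assumption 1, define*

$$\Phi(k,\nu):=-g\cdot k+V^2\int_0^{\alpha_r}a(\theta)\sin\theta\,d\theta,\qquad \Phi(k,0):=-g\cdot k.$$

*Then*

$$\nabla\Phi=N(u_r,w_r)-\Pi g,\tag{4}$$

*so the equilibrium directions are the critical points of $\Phi(\cdot,\nu)$. The functions $\nabla\Phi$, $\partial_\nu\Phi$, $\tau_*$ and $F_a$ are Lipschitz on bounded sets. For almost every $\nu\neq0$, all critical points of $\Phi(\cdot,\nu)$ are nondegenerate.*

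We call $\nu$ *regular* if it is nonzero and has this last property. Under (1), $\Phi$ is affine in $k$, and its minimizer is the explicit equilibrium direction of [1]. With stall, $\Phi$ can have several wells.

Stall has a second effect. At fixed axial speed, the derivative of $|N|$ with respect to $|w|$ has the sign of $2C_N\sin\alpha+C_N'\cos\alpha$, which can be negative. The air then amplifies crossflow errors. At fixed angle of attack, however, $N=(a/\sin\alpha)|w|w$ is an ordinary quadratic drag.

We therefore ask the thrust to produce the axial speed $u_r+\xi$, where

$$\xi:=\chi\,\big(\min(|w|,KV)-|w_r|\big),\qquad \chi:=\mathrm{sat}_M\big(u_r/|w_r|\big).\tag{5}$$

By convention, $\chi=M\,\mathrm{sign}(u_r)$ if $w_r=0$, and $\xi=0$ if $\nu=0$. When neither truncation is active and $v_a\ne0$, the equality $u=u_r+\xi$ means $\alpha=\alpha_r$. The truncations remove the singularities at axial flow and at hover.

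**Proposition 2.** *The function $\xi$ of $(\tilde w,k,\nu)$ is Lipschitz on bounded sets, and $|\xi|\le M\min(|\tilde w|,KV)$. Under Assumption 1, for all $k$, $\nu$ and $w\perp k$,*

$$\tilde w\cdot\big[N(u_r+\xi,w)-N(u_r,w_r)\big]\ \ge\ \mu\,\big(V+|\tilde w|+|\xi|\big)\,|\tilde w|^2.\tag{6}$$

Both propositions are proved in the appendix. Inequality (6) takes over the role of spherical equivalence. It is global, and $\mu$ does not depend on how abruptly the body stalls.

## 4 Control design

### 4.1 Velocity control

Let $y:=\tilde v\cdot k-\xi$, and consider the feedback

$$\omega=\frac{\kappa\,k\times\tilde v}{\sqrt{1+\kappa^2|k\times\tilde v|^2/\Omega^2}},\qquad \tau=\mathrm{sat}_{\tau_M}(z+\lambda y),\qquad \dot z=\gamma(\tau-z).\tag{7}$$

It is locally Lipschitz on the whole state space and satisfies $|\omega|<\Omega$ and $|\tau|\le\tau_M$. Set $\delta(t):=|\dot v_r(t)|+|\varepsilon(t)|$.

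**Theorem 1.** *Fix $(a_0,\alpha_0,L)$, positive numbers $\bar V,\bar\delta,\Omega,\gamma$, and $\kappa\in(0,\mu]$. There is a threshold $\tau_0$, and for each $\tau_M\ge\tau_0$ a threshold $\lambda_0$, such that the following holds for all $\lambda\ge\lambda_0$.*

*Consider any vehicle satisfying Assumption 1 with these constants. Let $v_r$ be locally Lipschitz, with $V(t)\le\bar V$ for all $t$ and $\delta(t)\le\bar\delta$ for large $t$. Then every solution of (2), (3), (7) exists for all $t\ge0$, and:*

*(i) There is a time $t_0$ such that, for $t_2\ge t_1\ge t_0$,*

$$\int_{t_1}^{t_2}(V+|\tilde v|)\,|\tilde v|^2\,dt\le C\Big(1+\int_{t_1}^{t_2}\delta\,dt\Big),\tag{8}$$

*where $C$ does not depend on the vehicle, the reference or the solution.*

*(ii) If $\delta$ is integrable, then $\tilde v\to0$, $\omega\to0$, and $k$ approaches the set of equilibrium directions of the limit reference. In particular, when $\varepsilon=0$, this holds for every constant reference with $V\le\bar V$ and every initial state.*

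*(iii) If $\varepsilon=0$ and $\nu$ is constant and regular, then every solution converges exponentially to an equilibrium $(v,k,z)=(v_r,k^*,\tau_*(k^*,\nu))$. Each equilibrium at which $k^*$ is a local minimizer of $\Phi(\cdot,\nu)$ is locally exponentially stable.*

The appendix contains the proof. Some remarks are in order.

1. The mechanism is visible when $y\equiv0$ and $\delta\equiv0$. The function

$$H:=\Phi(k,\nu)+\frac{\Omega^2}{\kappa}\Big(\sqrt{1+\kappa^2|\tilde w|^2/\Omega^2}-1\Big)\tag{9}$$

then acts as a mechanical energy. The attitude law exchanges its two terms without knowing $\Phi$, and (6) dissipates their sum.

2. No initial attitude is excluded. This is consistent with the topology of the sphere, because the closed loop has several equilibria, all with $v=v_r$.

3. Part (ii) needs no nondegeneracy. It covers folds, continua of equilibria, hover, and the velocity at which the transformed force of [1] vanishes.

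4. A hover-to-cruise transition need not be exactly trackable [4]. Estimate (8) bounds the accumulated error in terms of the total variation of the reference, however many folds are crossed. One can take $t_0=0$ if the vehicle starts at an equilibrium and $\delta\le\bar\delta$ throughout.

5. The bound $\Omega$ is arbitrary, whereas $\tau_M$ and $\lambda$ must be large enough. An error in the mass used to convert $\tau$ into $T$ only rescales $z$, $\lambda$ and $\tau_M$.

### 4.2 Position control

Let $p$ be the position, let $p_0+tv_0$ be a uniform reference motion, and set $\tilde p:=p-p_0-tv_0$. We apply (7) with

$$v_r=v_0+\sigma,\qquad \sigma:=-\eta\,\frac{\tilde p}{\sqrt{1+|\tilde p|^2}}.\tag{10}$$

**Theorem 2.** *Take a vehicle and gains as in Theorem 1. Assume that $\nu_0:=v_0-v_w$ is regular, that $|\nu_0|<\bar V$, and that $\varepsilon$ is integrable and tends to zero. There is $\eta_0>0$, depending on the vehicle, the gains and $\nu_0$, such that for $0<\eta\le\eta_0$ every solution satisfies $\tilde p\to0$ and $v\to v_0$.*

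By Proposition 1, this covers almost every uniform motion in the airspeed range. It does not cover position holding in still air.

### 4.3 Tracking of planned maneuvers

Law (7) selects the equilibrium orientation by itself. When a feasible motion has been planned, (6) allows one to follow it on any branch.

**Theorem 3.** *Under Assumption 1, let $\varepsilon=0$ and let $(v_r,k_r)$ be a $C^1$ solution of (2), (3) with bounded thrust $\tau_r$. Assume that, for some $\bar V,r_1>0$ and all $t$,*

$$V\le\bar V,\qquad |k_r\times\nu|\ge r_1,\qquad |\dot k_r|\le\frac{\mu V}{2M}.$$

*Fix $k_1>0$ and apply*

$$\omega=k_r\times\dot k_r+k_1\,k\times k_r,\qquad \tau=\tau_r+\lambda y.$$

*For all sufficiently large $\lambda$, every solution with $k(0)\ne-k_r(0)$ converges exponentially to $(v_r,k_r)$.*

The attitude law is that of [1, Prop. 3], and here it receives no velocity feedback. In particular, at every trim with non-vertical air velocity, the attitude can be frozen and the thrust alone brings all three velocity components to their trim values from any initial velocity. This includes post-stall saddles and folds.

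### 4.4 Vehicles with a plane of symmetry

Rotation about $k$ has not been used so far. As in coordinated flight [7], it can keep the air velocity in a plane of symmetry.

Let $(i,j,k)$ be the body frame, and let $\beta$ be the angle from $i$ to $w$ about $k$. Consider a force of the form

$$F_a/m=-|v_a|\big(a_1(\alpha,\beta)\,w+a_2(\alpha,\beta)\,k\times w\big)+b_1(\alpha,\beta)|v_a|^2k,\tag{11}$$

with $C^1$ coefficients on $[0,\pi]\times S^1$, $a_2(\alpha,0)=0$ and $v_a\cdot F_a\le0$. This models a winged vehicle that is symmetric about the plane $(i,k)$ and on which axial flow produces no transverse force. We add to $\omega$ the term $\omega_3k$, where

$$\omega_3=\frac{(k\times w)\cdot(\dot v-u\dot k)}{|w|^2}+k_\beta\sin\beta,\qquad k_\beta>0.\tag{12}$$

Only the transverse part of $\dot v$ appears. It does not depend on the inputs and is available from accelerometers.

**Corollary 1.** *Let $\varepsilon=0$. Suppose that $a_1(\cdot,0)$ and $b_1(\cdot,0)$ satisfy Assumption 1, and take the gains of Theorem 1. For every constant reference with $V\le\bar V$ and almost every initial state, the solution exists for all $t\ge0$ with $w\neq0$, and $v\to v_r$. Theorem 2 also holds for almost every initial state.*

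The roll rate (12) is not subject to the bound $\Omega$.

## 5 Conclusion and perspectives

Global velocity control of an axisymmetric vehicle does not require spherical equivalence. With enough reversible thrust, a positive normal force and three coarse aerodynamic bounds suffice, even when the vehicle turns slowly.

The main restriction is the thrust, since the proof uses both of its signs and a conservative threshold. Nonnegative thrust, torque-level actuation with body forces, and unsteady aerodynamics are not treated. The constants have not been optimized, and the law has not been tested in simulation or in flight.

## Appendix

Time derivatives of Lipschitz functions are understood almost everywhere. We repeatedly use the identity

$$\dot{\tilde w}=\Pi\dot{\tilde v}-(\tilde v\cdot k)\dot k-(\tilde w\cdot\dot k)k,\tag{13}$$

whose right-hand side does not contain $\tau$, and the bound $|\tilde v|\le(1+M)|\tilde w|+|y|$.

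### Proof of Proposition 1

Let $A(s):=\int_{-1}^sa(\arccos(-s'))\,ds'$. Then $\Phi=-g\cdot k+V^2A(k\cdot\nu/V)$. Differentiation gives (4) and

$$\partial_\nu\Phi=2A\,\nu+a(\alpha_r)\,(Vk-u_r\nu/V).$$

The angle $\alpha_r$ is Lipschitz in $(k,\nu/V)$, and all aerodynamic terms are homogeneous of degree one or two in the air velocity. This proves the Lipschitz claims.

Moreover, $\nabla\Phi$ is $C^1$ for $\nu\ne0$. Indeed, $\alpha_r$ is smooth except where $w_r=0$, and the bounded derivative of $a(\alpha_r)$ is multiplied by $w_r$.

For $\nu\ne0$, the derivative of $\nabla\Phi$ with respect to $\nu$ maps onto $k^\perp$. If $w_r\ne0$, it sends $\nu$ to $2aVw_r$ and $k\times w_r$ to $aV\,k\times w_r$. If $w_r=0$, its restriction to $k^\perp$ is $aV$ times the identity.

Hence $\{(k,\nu):\nabla\Phi=0,\ \nu\ne0\}$ is a three-dimensional $C^1$ manifold. Its projection on $\nu$ is singular exactly at the degenerate critical points. Sard's theorem concludes the proof. ∎

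### Proof of Proposition 2

The second factor of $\xi$ in (5) is Lipschitz on bounded sets, and its modulus is at most $\min(|\tilde w|,KV)$. The factor $\chi=\mathrm{sat}_M(-\cot\alpha_r)$ is bounded by $M$ and Lipschitz in $(k,\nu/V)$. Its derivative in $\nu$ is $O(1/V)$, which the bound $KV$ compensates. This proves the first claims.

**Case $|w|\le KV$.** If $V=0$, then $\tilde w=0$ and there is nothing to prove. The conditions on $a$ are invariant under $\alpha\mapsto\pi-\alpha$, so we may assume $u_r\le0$. Put $h:=|\chi|$ and $h_0:=|u_r|-h|w_r|\ge0$.

For a crossflow of norm $r\le KV$, the commanded axial speed is $-(h_0+hr)$. The corresponding airspeed $s$, angle of attack $\alpha$ and normal force intensity $n$ are given by

$$s(r)=\sqrt{(h_0+hr)^2+r^2},\qquad \cot\alpha(r)=h+h_0/r,\qquad n(r)=a(\alpha(r))\,s(r)\,r.$$

Since $s$ is increasing,

$$\frac{dn}{dr}\ge s\Big(a+a'\,r\frac{d\alpha}{dr}\Big).$$

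If $h_0=0$, then $\alpha$ is constant and $dn/dr\ge a_0s$. If $h_0>0$, then $h=M$, so $\alpha<\alpha_0$. In that case

$$r\frac{d\alpha}{dr}=\theta\tan\alpha,\qquad \theta:=\cos\alpha\,(\cos\alpha-h\sin\alpha)\in[0,1].$$

Therefore $dn/dr\ge s\,[(1-\theta)a+\theta(a+a'\tan\alpha)]\ge a_0s$ again.

The map $x\mapsto n(|x|)\,x/|x|$ is Lipschitz on the disc of radius $KV$ in $k^\perp$. Away from the origin, its Jacobian is symmetric with eigenvalues $dn/dr$ and $n/r$, both at least $a_0s$. Integrating along the segment from $w_r$ to $w$ shows that the left-hand side of (6) is at least $a_0I|\tilde w|^2$, where

$$I:=\int_0^1s(|w_r+t\tilde w|)\,dt.$$

Let $\ell:=\sqrt{1+h^2}\,|\tilde w|$. From $s(r)\ge\sqrt{1+h^2}\,r$ and $\int_0^1|w_r+t\tilde w|\,dt\ge|\tilde w|/4$, we get $I\ge\ell/4$. Since $s(|w_r|)=V$ and $s$ has Lipschitz constant $\sqrt{1+h^2}$, we also get $I\ge V-\ell/2$. Hence $7I\ge V+\ell$.

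Finally, $|\tilde w|+|\xi|\le(1+h)|\tilde w|\le\sqrt2\,\ell$. Thus $10I\ge V+|\tilde w|+|\xi|$, which implies (6).

**Case $|w|>KV$.** Let $s:=\sqrt{(u_r+\xi)^2+|w|^2}$. Since $K>2$,

$$|\tilde w|\le\tfrac32|w|,\qquad \tilde w\cdot w\ge\tfrac12|w|^2\ge\tfrac13|w||\tilde w|.$$

Also, $|N(u_r,w_r)|\le LV^2\le a_0s|w|/6$. The left-hand side of (6) is therefore at least

$$\big(\tfrac13-\tfrac16\big)a_0s|w||\tilde w|\ \ge\ \tfrac19a_0s|\tilde w|^2.$$

In this case $\xi$ has the sign of $u_r$, so $|\xi|\le s$. Together with $V\le s/2$ and $|\tilde w|\le3s/2$, this gives $V+|\tilde w|+|\xi|\le3s$, and (6) follows. ∎

### Proof of Theorem 1

Since $v_a\cdot F_a\le0$, we have $\frac{d}{dt}|v_a|\le|g|+\tau_M+|\varepsilon|$. Hence solutions exist for all $t\ge0$. We consider times large enough that $\delta\le\bar\delta$. The attitude law gives

$$\dot k=\tilde\kappa\,\tilde w,\qquad \tilde\kappa:=\frac{\kappa}{\sqrt{1+\kappa^2|\tilde w|^2/\Omega^2}}\le\mu,\qquad |\dot k|<\Omega.$$

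**Step 1: ultimate bounds.** For any thrust,

$$\frac{d}{dt}|w|\le|g|+\bar\delta-|v_a|\,(a_0|w|-\Omega).$$

Choose $r_0>\bar V$ with $r_0(a_0r_0-\Omega)\ge|g|+\bar\delta+1$. Then $|w|$ enters $[0,r_0]$ in finite time and stays there. Likewise, $|z|$ enters $[0,2\tau_M]$ and stays there.

Put $u_1:=(1+MK)\bar V+1$ and take $\lambda\ge3\tau_M$. If $|u|\ge u_1$, then $y=u-u_r-\xi$ satisfies $y\,\mathrm{sign}(u)\ge1$, so $\tau=\tau_M\,\mathrm{sign}(u)$. The inequality $v_a\cdot F_a\le0$ gives

$$\mathrm{sign}(u)\,b|v_a|^2\le a|v_a||w|^2/|u|\le Lr_0^2(1+r_0).$$

Consequently,

$$\frac{d}{dt}|u|\le|g|+\bar\delta+\Omega r_0+Lr_0^2(1+r_0)-\tau_M,$$

which is at most $-1$ when $\tau_0$ is large enough. Thus $|u|$ enters $[0,u_1]$ and stays there. This step uses no bound on $\dot v_r$.

**Step 2: desaturation.** Under these bounds, (13) and the Lipschitz property of $\xi$ give $\dot y=-\tau+d$ with $|d|\le d_0$. The constant $d_0$ is independent of $\tau_M$ and $\lambda$. We require in addition

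$$\tau_0\ge1+\max\big(d_0,\ |g|+L\bar V^2\big),\qquad \lambda\ge3\gamma\tau_M+1.$$

Whenever $|z+\lambda y|\ge\tau_M$, we then have $\frac{d}{dt}|z+\lambda y|\le3\gamma\tau_M-\lambda\le-1$. Hence, after some time $t_0$, the solution remains in

$$\mathcal K:=\{|w|\le r_0,\ |u|\le u_1,\ |z|\le2\tau_M,\ |z+\lambda y|\le\tau_M\}.$$

This set is forward invariant and contains the equilibria in its interior. On it, $\tau=z+\lambda y$ and $\tilde\kappa$ is bounded away from zero.

From now on, the positive constants $c,C$ and those implicit in $O(\cdot)$ depend only on the fixed data and on $\tau_M$. They do not depend on $\lambda$.

**Step 3: energy.** By (2) and (4),

$$\Pi\dot{\tilde v}=-\nabla\Phi-\big[N(u,w)-N(u_r,w_r)\big]+\Pi(\varepsilon-\dot\nu).\tag{14}$$

The derivative of the second term of (9) is $\dot k\cdot\dot{\tilde w}$. By (13) and (14), the terms $\nabla\Phi\cdot\dot k$ cancel in $\dot H$, leaving

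$$\dot H=\partial_\nu\Phi\cdot\dot\nu-\tilde\kappa\,\tilde w\cdot\big[N(u,w)-N(u_r,w_r)\big]-\tilde\kappa^2(\xi+y)|\tilde w|^2+\tilde\kappa\,\tilde w\cdot(\varepsilon-\dot\nu).$$

We have $u=u_r+\xi+y$ and $|\partial_uN|\le2L|w|\le2L(V+|\tilde w|)$. Now apply (6). Because $\tilde\kappa\le\mu$, its $|\xi|$ term absorbs $\tilde\kappa^2|\xi||\tilde w|^2$. This gives

$$\dot H\le\partial_\nu\Phi\cdot\dot\nu-c(V+|\tilde w|)|\tilde w|^2+C(V+|\tilde w|)|\tilde w||y|+C|\tilde w|\delta.\tag{15}$$

**Step 4: the remaining variables.** Define

$$q:=\nabla\Phi+\tilde w,\qquad \zeta:=z-\tau_*+\gamma y,\qquad R:=|\tilde w|+|q|+|\zeta|+|y|.$$

The quantity $R$ is bounded on $\mathcal K$. By Proposition 1, the time derivatives of $\nabla\Phi$ and $\tau_*$ are $O(|\tilde w|+\delta)$. Equations (2), (13) and (14) give

$$\dot{\tilde w}=-\nabla\Phi+O(|\tilde w|+|y|+\delta),\qquad \frac{d}{dt}(\tilde v\cdot k)=\tau_*-\tau+O(|\tilde w|+|y|+\delta).$$

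By Proposition 2, $|\dot\xi|\le C(|\dot{\tilde w}|+|\dot k|+|\dot\nu|)$. Hence $\dot y=\tau_*-\tau+O(|\tilde w|+|q|+|y|+\delta)$. Using $\dot z=\gamma(\tau-z)$ and $\tau=z+\lambda y$, we obtain the triangular system

$$\begin{aligned}\dot q&=-q+O(|\tilde w|+|y|+\delta),\\ \dot\zeta&=-\gamma\zeta+O(|\tilde w|+|q|+|y|+\delta),\\ \dot y&=-\lambda y+O(|\tilde w|+|q|+|\zeta|+|y|+\delta).\end{aligned}\tag{16}$$

**Step 5: a Lyapunov function.** Let $E(s):=(V+s)s^2$. This weight makes the estimates uniform down to $V=0$. For $s,s'\ge0$ and $0<e\le1$,

$$sE'(s)\ge2E(s),\qquad E'(s)\le3(V+s)s,\qquad (V+s)ss'\le eE(s)+e^{-2}E(s').$$

The last inequality follows by separating the cases $s'\le es$ and $s'>es$. Also, $|\partial_tE(s)|\le\delta s^2$.

Write $E_w,E_q,E_\zeta,E_y$ for the values of $E$ at $|\tilde w|,|q|,|\zeta|,|y|$. Then (15) and (16) yield

$$\begin{aligned}\dot H&\le-cE_w+CE_y+\partial_\nu\Phi\cdot\dot\nu+CR\delta,\\ \dot E_q&\le-E_q+C(E_w+E_y)+CR\delta,\\ \dot E_\zeta&\le-\gamma E_\zeta+C(E_w+E_q+E_y)+CR\delta,\\ \dot E_y&\le-2\lambda E_y+C(E_w+E_q+E_\zeta+E_y)+CR\delta.\end{aligned}$$

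We may assume $C\ge1$. Put

$$e_1:=\frac{c}{4C},\qquad e_2:=\frac{e_1}{4C},\qquad e_3:=\frac{\min(1,\gamma)\,e_2}{2C},\qquad W:=H+e_1E_q+e_2E_\zeta+e_3E_y.$$

In the resulting bound on $\dot W$, the coefficients of $E_w$, $E_q$ and $E_\zeta$ are negative. The coefficient of $E_y$ is at most $-1$ once $\lambda_0$ is large enough. Since $E(R)\le64(E_w+E_q+E_\zeta+E_y)$, we obtain, with new constants,

$$\dot W\le-c(V+R)R^2+\partial_\nu\Phi\cdot\dot\nu+CR\delta.\tag{17}$$

**Step 6: conclusions.** The functions $W$, $R$ and $\partial_\nu\Phi$ are bounded on $\mathcal K$, and $|\tilde v|\le(1+M)R$. Integrating (17) proves (i).

If $\delta$ is integrable, so is $R^3$. Since $R$ is Lipschitz in time, $R\to0$. Hence $\tilde v$, $\omega$ and $\nabla\Phi=q-\tilde w$ tend to zero. The reference has a limit because $\dot v_r$ is integrable. This proves (ii).

In case (iii), the critical points are finite in number, so $k$ tends to one of them, say $k^*$. Let $\Phi^*$ be the critical value. Near $k^*$, nondegeneracy gives

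$$|k-k^*|\le C|\nabla\Phi|\le CR,\qquad |W-\Phi^*|\le CR^2,$$

where the constants now depend on the vehicle and on $\nu$. By (17), $W$ decreases to $\Phi^*$, and eventually

$$\dot W\le-cVR^2\le-c'(W-\Phi^*).$$

Thus $\int_t^\infty R^2$ decays exponentially. Since $R$ is Lipschitz, $R(t)^3\le C\int_t^\infty R^2$, so $R$ decays exponentially as well.

Near the equilibrium, $R$ is equivalent to the distance to it. If $k^*$ is a local minimizer, then $W-\Phi^*$ is locally equivalent to $R^2$. This gives local exponential stability. ∎

### Proof of Theorem 2

Take $\eta\le\min(|\nu_0|/2,\ \bar V-|\nu_0|)$. Then $\nu=\nu_0+\sigma$ satisfies $|\nu_0|/2\le V\le\bar V$. Moreover,

$$\dot{\tilde p}=\sigma+\tilde v,\qquad |\sigma|\le\eta,\qquad |\dot\sigma|\le\eta\,(|\sigma|+|\tilde v|).$$

Step 1 above applies, and it bounds $\tilde v$ ultimately, independently of $\eta$. For small $\eta$, we therefore have $\delta\le\bar\delta$ eventually, and (17) holds after some time. The constants below do not depend on $\eta$.

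Choose a smooth map $P:S^2\to\mathbb R^3$ that equals the constant $\partial_\nu\Phi(k^*,\nu_0)$ near each critical point $k^*$ of $\Phi(\cdot,\nu_0)$. Nondegeneracy and compactness give

$$|\partial_\nu\Phi(k,\nu_0)-P(k)|+|dP(k)|\le C|\nabla\Phi(k,\nu_0)|\le C(R+|\sigma|).$$

It follows that $|\partial_\nu\Phi(k,\nu)-P(k)|\le C(R+|\sigma|)$ and $|\dot P\cdot\sigma|\le C\eta R(R+|\sigma|)$. For $e_4>0$, define

$$W_p:=W-P(k)\cdot\sigma+e_4\,\eta\sqrt{1+|\tilde p|^2}.$$

The last term has derivative $-e_4\,\sigma\cdot(\sigma+\tilde v)$. Hence, by (17),

$$\dot W_p\le-cR^2+C\eta(R+|\sigma|)^2+e_4\big(CR^2-\tfrac12|\sigma|^2\big)+C|\varepsilon|.$$

Choose $e_4$ small, and then $\eta_0$ small. This gives $\dot W_p\le-c'(R^2+|\sigma|^2)+C|\varepsilon|$.

Since $W_p$ is bounded below, $R$ and $\sigma$ are square integrable. They are Lipschitz in time, so they tend to zero. By (10), $\tilde p\to0$ and $v\to v_0$. ∎

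### Proof of Theorem 3

By [1, Prop. 3], this attitude law makes $\vartheta:=|k-k_r|$ decay exponentially whenever $k(0)\ne-k_r(0)$. The law also shows that $\dot k$ is uniformly bounded and that $\dot k-\dot k_r=O(\vartheta)$.

We repeat Step 1 with this bound on $\dot k$ in place of $\Omega$. For $|u|\ge u_1$, we now have $\tau\,\mathrm{sign}(u)\ge\lambda-\sup|\tau_r|$. For large $\lambda$, solutions therefore exist for all time and eventually satisfy $|w|\le r_0$ and $|u|\le u_1$, with bounds independent of $\lambda$. Eventually $|w_r|\ge r_1/2$ as well.

Because the reference solves (2),

$$\dot{\tilde v}=\big[F_a(v_a,k)-F_a(\nu,k)\big]/m-\lambda yk+O(\vartheta).$$

Thus $\dot{\tilde w}=O(|\tilde v|+\vartheta)$. Using (6), (13), $|\xi|\le M|\tilde w|$ and $M|\dot k_r|\le\mu V/2$, we get

$$\tilde w\cdot\dot{\tilde w}\le-\tfrac12\mu V|\tilde w|^2+C|\tilde w|\,(|y|+\vartheta).$$

We next show that $\dot\xi=O(|\tilde v|+\vartheta)$. If $|\tilde w|\ge r_1/4$, this holds because $\dot\xi$ is bounded. Otherwise $r_1/4<|w|<KV$, so $\xi=\chi\,(|w|-|w_r|)$. The derivative $\dot\chi$ is bounded because $V\ge r_1$, and

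$$\frac{d}{dt}\big(|w|-|w_r|\big)=\frac{w}{|w|}\cdot\dot{\tilde w}+\Big(\frac{w}{|w|}-\frac{w_r}{|w_r|}\Big)\cdot\dot w_r=O(|\tilde v|+\vartheta).$$

Consequently $\dot y=-\lambda y+O(|\tilde w|+|y|+\vartheta)$. For large $\lambda$,

$$\frac{d}{dt}\big(|\tilde w|^2+y^2\big)\le-c\big(|\tilde w|^2+y^2\big)+C\vartheta^2,$$

and the result follows. ∎

### Proof of Corollary 1

Where $w\ne0$, we have

$$\dot\beta=\frac{(k\times w)\cdot\dot w}{|w|^2}-\omega_3,\qquad \Pi\dot w=\Pi\dot v-u\dot k.$$

Hence (12) gives $\dot\beta=-k_\beta\sin\beta$. The added rotation does not change $\dot k$.

On $\{w\ne0\}$, the variables $(v,k,z,\beta)$ are smooth coordinates for the full state. In these variables, (11) shows that the closed loop extends to a locally Lipschitz system on the seven-dimensional manifold $\mathbb R^3\times S^2\times\mathbb R\times S^1$. Since $v_a\cdot F_a\le0$, its solutions exist for all $t\ge0$ and $|v_a|$ grows at most linearly.

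The set $\{w=0\}$ is a five-dimensional submanifold. The states whose solutions meet it lie in the image of an open subset of $\mathbb R\times\{w=0\}$ under the backward flow. This flow is locally Lipschitz, so these states form a null set. We discard them, together with the null set $\{\beta=\pi\}$.

Along every remaining solution, $w$ never vanishes and $\beta\to0$ exponentially. The expression (11) differs from (3), with $a=a_1(\cdot,0)$ and $b=b_1(\cdot,0)$, by a term $O(|\beta||v_a|^2)$. This term decays exponentially, so it is an admissible perturbation $\varepsilon$ in Theorem 1(ii). Adding $\tilde p$ to the state and applying Theorem 2 proves the position statement in the same way. ∎
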